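\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\def\DC{\mathbf{DC}}
\def\core{\mathcal{C}}

\begin{document}
\begin{frontmatter}

\title{Undecidability of the SSD-core for uniformly distributed cooperative games and for the multiple newsvendors problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The SSD-core of a stochastic cooperative game consists of the payoffs that every coalition prefers to its own random value under second order stochastic dominance. For uniformly distributed values, Ryz\'ak and \v{C}ern\'y proved that it is nonempty whenever the lower bound game is convex and the mean game is balanced. We show that, when payoffs may be arbitrary integrable random vectors, no effective criterion extends this theorem from convex to exact lower bound games. For a fixed, very large number of players and rational data, nonemptiness is undecidable even if the lower bound game is exact and the mean game is balanced. Moreover, for suitable numbers of players, the games with a nonempty SSD-core do not form a semialgebraic set, and a nonempty SSD-core may contain no payoff with finitely many linear pieces. Undecidability also holds for multiple newsvendors with uniform demands, at every fixed pair of rational prices, when the demand of each coalition is specified separately. If these uniform demands are sums of individual demands, the SSD-core is always nonempty.
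\end{abstract}

\end{frontmatter}

\section{Introduction}

The existence of a stable allocation in a classical cooperative game can be tested: the core is nonempty exactly when finitely many linear inequalities hold. One would like a similar test when the values of coalitions are random and the players are risk averse. Second order stochastic dominance (SSD) is a natural basis for it, since it compares random payoffs without fixing a utility function.

Cooperative games with random values go back to \cite{CG}. \cite{Suijs} divided the random value by transfer payments and proportional shares, and \cite{Fern} studied cores under stochastic orders. \cite{Uhan} allowed a different division in each state and proved that stochastic linear programming games with concave monetary utilities have nonempty cores. \cite{GL} give a recent survey. For finitely many scenarios, SSD constraints can be written as finitely many linear inequalities (\cite{DR}).

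The closest work is that of \cite{RC}, who introduced the \emph{SSD-core} and related it to cores of deterministic games. Their main result (Theorem~5) concerns uniformly distributed values. If the game of lower bounds is convex and the game of means is balanced, then the SSD-core contains a payoff that is affine in the value of the grand coalition. They show that balancedness cannot replace convexity for their affine payoffs, and they discuss the gap between the two properties. Their Definition~4 and Appendix~A also admit payoffs without any prescribed form. This raises the question of how far a description by deterministic games can reach for the SSD-core itself.

In this paper, we show that it cannot reach the next class in the standard chain
\[
\text{convex}\ \subset\ \text{exact}\ \subset\ \text{totally balanced}\ \subset\ \text{balanced}.
\]
For uniform games with rational data, an exact lower bound game and a balanced mean game, no algorithm decides whether the SSD-core with arbitrary integrable payoffs is nonempty (Theorem~\ref{thm:uniform}). The number of players is fixed and the game is given as a complete table, so the difficulty does not come from the number of coalitions. We are not aware of any published lower bound of this kind for the SSD-core.

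The proof uses the single random number $v(N)$ as an infinite memory. A dominance constraint whose left side has several valleys compares integrals of payoffs over distant sets of outcomes, up to a slack. We force this slack to vanish on infinitely many sets, and on these sets the constraints compute all integer values of a polynomial. Reducing from nonnegativity of polynomials on the integers, with the integers placed at their reciprocals, is an idea we take from the work of \cite{HN} on graph densities.

We then turn to the multiple newsvendors problem. With risk-neutral players and additive demands, its core is always nonempty (\cite{Hartman}; \cite{MSS}). In the stochastic model of \cite{RC}, each coalition has its own uniform demand. Profits then have an atom at the top, which breaks one step of our construction, and we replace that step by an argument that exploits the atom. Undecidability follows for all rational prices $0<c<p$ (Theorem~\ref{thm:news}). It requires demands that are not additive (Proposition~\ref{prop:additive}).

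In summary, the SSD-core with unrestricted payoffs admits no effective test in either of these two models. The same construction rules out every semialgebraic criterion and shows that stable payoffs may need infinitely many pieces (Corollary~\ref{cor:types}).

\section{Model and dominance systems}

We recall the SSD-core, fix a family of distributions that covers both models, and define the systems of constraints used in the reduction. We write $\N=\{0,1,2,\dots\}$ and $y_+=\max\{y,0\}$.

For integrable random variables, $Y\succeq Z$ means that $\E(s-Y)_+\le\E(s-Z)_+$ for all $s\in\R$. This is SSD. It depends only on the two distributions, and it holds if $Y\ge Z$ pointwise. By Jensen's inequality, it survives replacing $Y$ by a conditional expectation of $Y$.

\begin{defn}[SSD-core, \cite{RC}]
A stochastic TU-game $(N,v)$ assigns an integrable random variable $v(S)$ to each nonempty $S\subseteq N=\{1,\dots,n\}$. Its \emph{SSD-core} $\DC(v)$ is the set of integrable random vectors $x=(x_i)_{i\in N}$ such that $x(N)$ has the distribution of $v(N)$ and $x(S)=\sum_{i\in S}x_i\succeq v(S)$ for all nonempty $S\subseteq N$.
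\end{defn}

Fix a rational $\alpha\in(0,1]$. Choose an integer $T$ such that $\tau=\alpha T\ge4$ and, if $\alpha<1$, also $T-\tau\ge3$. We regard functions on $[0,T]$ as random variables under the uniform distribution. Integrals and the measure $|A|$ refer to unnormalized Lebesgue measure. Put
\[
V(u)=\min\{u,\tau\},\qquad u\in[0,T].
\]

\begin{defn}[$\alpha$-game]
A stochastic TU-game is an \emph{$\alpha$-game} if each $v(S)$ is distributed as $a_S+w_SV$ with $w_S>0$. Its \emph{lower bound game} is $a(S)=a_S$ and its \emph{mean game} is $\mu(S)=\E[v(S)]$.
\end{defn}

The $1$-games are the games with uniformly distributed values. For $\alpha<1$, we obtain the $\alpha$-cut uniform distributions of \cite{RC}.

A classical TU-game $a$ is \emph{balanced} if its core $\core(a)$ is nonempty. It is \emph{exact} if for every $S$ some $y\in\core(a)$ has $y(S)=a(S)$ (\cite{Schm}). The minimum of finitely many additive games that agree on $N$ is therefore exact. If $x\in\DC(v)$, then $\E[x]\in\core(\mu)$, so the mean game must be balanced.

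The next lemma is the standard quantile form of SSD (\cite{OR}).

\begin{lemma}[SSD conditions]\label{lem:ssd}
Let $Y,Z$ be integrable on $[0,T]$, with $Z$ nondecreasing. Then $Y\succeq Z$ if and only if $\int_AY\ge\int_0^{|A|}Z$ for every measurable $A$. If $Y$ is also nondecreasing, the sets $A=[0,t]$ suffice.
\end{lemma}
\begin{proof}
If $Y\succeq Z$ and $0<|A|<T$, take $s=Z(|A|)$. Then
\[
\int_A(s-Y)\le\int(s-Y)_+\le\int(s-Z)_+=\int_0^{|A|}(s-Z).
\]
The case $|A|=T$ follows by continuity. Conversely, for $A=\{Y<s\}$ we get $\int(s-Y)_+=\int_A(s-Y)\le\int_0^{|A|}(s-Z)\le\int(s-Z)_+$.
\end{proof}

In particular, relations $Y_l\succeq Z_l$ with nondecreasing $Z_l$ may be added. We also obtain the following rule, to which we refer as \emph{testing on $A$}:
\begin{equation}\label{eq:test}
Y+h\succeq V,\quad |A|\le\tau,\quad \int_AY=\frac{|A|^2}{2}\qquad\Longrightarrow\qquad\int_Ah\ge0 .
\end{equation}

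\begin{defn}[Dominance system]
A \emph{dominance system} in the unknowns $f=(f_1,\dots,f_m)$ is a finite list of constraints
\[
Y_j(V,f):=\beta_jV+\sum_{k}\gamma_{jk}f_k\ \succeq\ \lambda_j+w_jV,\qquad j=1,\dots,J.
\]
Its \emph{matrix} $(\beta,\gamma)$ is rational, and its \emph{parameters} satisfy $\lambda_j\le0<w_j$. A \emph{solution} is a tuple of integrable functions on $[0,T]$ satisfying all constraints. It is \emph{tame} if $|f_k|\le V$ for all $k$.
\end{defn}

We often write a constant on the left side, with the understanding that it is moved to the right. The condition $\lambda_j\le0$ then says that the left side is at least the right side when $V$ and all unknowns are set to zero. This is immediate for every constraint below.

Finally, we use the Davis--Putnam--Robinson--Matiyasevich theorem (see \cite{Davis}) in the following form. There is an integer polynomial $\mathcal P(e,\nu_1,\dots,\nu_I)$ such that no algorithm decides, given $e\in\N$, whether $\mathcal P(e,\cdot)$ has a zero in $\N^I$.

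\section{Limits of the analysis of the SSD-core}

We first show that dominance constraints can define piecewise linear functions (Lemma~\ref{lem:kink}) and can express linear inequalities between integrals (Lemma~\ref{lem:lin}). Proposition~\ref{prop:system} combines these tools to evaluate a polynomial. Lemma~\ref{lem:game} turns a dominance system into a game with an exact lower bound game, and the main results follow.

\begin{lemma}[Defining kinks]\label{lem:kink}
Let $\mathcal B\subset(0,3]$ be a finite set of rationals containing $3$. There is a dominance system with rational parameters in unknowns $(k_b)_{b\in\mathcal B}$ such that $k_b=(V-b)_+$ is a solution, and every solution satisfies $k_b=(V-b)_+$ almost everywhere on $[0,3]$.
\end{lemma}
\begin{proof}[Proof for $\alpha=1$]
The case $\alpha<1$ is proved in Section~\ref{sec:cut}. For $b\in\mathcal B$, put $\theta=b/T$ and impose
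\[
V+k_b\succeq V,\qquad (T-V)+(k_b-V+b)\succeq V,\qquad \frac V\theta-\frac{k_b}{\theta(1-\theta)}\succeq V .
\]
For $k_b=(V-b)_+$, the left sides are $V+(V-b)_+$, $T-V+(b-V)_+$ and $\min\{V/\theta,(T-V)/(1-\theta)\}$. Both $T-V$ and the last function are distributed as $V$, so the constraints hold.

For any solution, let $g=k_b-(V-b)_+$ and $s\in[0,T]$. Test the three constraints on $[0,\theta s]$, on $[T-(1-\theta)s,T]$, and on the union of these intervals, respectively. The integrals of $g$ over the two intervals are nonnegative and their sum is nonpositive. Hence both vanish for every $s$, and $g=0$ almost everywhere.
\end{proof}

A continuous piecewise linear function of $V$ with rational data and kinks in $\mathcal B$ is a rational combination of $1$, $V$ and the functions $(V-b)_+$. When such a function appears on the left side of a constraint, we mean this combination with $k_b$ in place of $(V-b)_+$. The constraints of Lemma~\ref{lem:kink} are then included in the system. All test sets in the rest of this section lie in $[0,3]$, where the substitution changes nothing.

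For rational $\sigma\in[0,1]$ and for $t\in[0,1]$, put $\kappa=2+\sigma$ and
\[
A_t=[0,\sigma t]\cup[2-t,2+t],\qquad
M_\sigma=\begin{cases}
\kappa V/\sigma & \text{if } V<\sigma,\\
\kappa+4\min\{V-\sigma,1-V\} & \text{if } \sigma\le V\le1,\\
\kappa|V-2| & \text{if } 1\le V\le3,\\
\kappa+4(V-3) & \text{if } V\ge3.
\end{cases}
\]

\begin{lemma}[Linearization]\label{lem:lin}
For integrable $h$, let $H(t)=\int_{A_t}h$.
\begin{itemize}
\item[(a)] If $M_\sigma+h\succeq V$, then $H(t)\ge0$ for all $t\in[0,1]$.
\item[(b)] Suppose $h$ is $\frac12$-Lipschitz and vanishes at $0,\sigma,1,2$ and on $[3,T]$. If
\[
H(t)\ge h(\sigma t)^2+h(2-t)^2+h(2+t)^2\qquad\text{for all }t\in[0,1],
\]
then $M_\sigma+h\succeq V$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $|A_t|=\kappa t$ and $\int_{A_t}M_\sigma=(\kappa t)^2/2$, so (a) follows from~\eqref{eq:test}.

For (b), let $Y=M_\sigma+h$. The set $A_1$ consists of three branches: from $0$ to $\sigma$, from $2$ to $1$, and from $2$ to $3$. The first is absent if $\sigma=0$. Along each branch, $Y$ rises from $0$ to $\kappa$ with slope at least $\frac12$.

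Fix $s=\kappa t$ with $t\in[0,1]$, and fix a branch. Let $\omega(r)$ be the integral of $s-Y$ over its initial part of length $r$. The integral of $(s-Y)_+$ over the branch is $\max\omega$. Let $r_0$ be the length of the part that lies in $A_t$, and let $u_0$ be the end of that part. Then $\omega'(r_0)=-h(u_0)$ and $\omega''\le-\frac12$ almost everywhere, so $\max\omega\le\omega(r_0)+h(u_0)^2$. Summing over the branches gives
\[
\int_{A_1}(s-Y)_+\le\frac{s^2}{2}-H(t)+h(\sigma t)^2+h(2-t)^2+h(2+t)^2\le\frac{s^2}{2}.
\]
Thus $\int_{A_1}(s-Y)_+\le\int_0^\kappa(s-V)_+$ for $0\le s\le\kappa$. Both sides vanish for $s<0$ and grow at rate $\kappa$ for $s>\kappa$, so this holds for all $s$.

Outside $A_1$, we have $Y\ge\kappa+3\operatorname{dist}(V,\{\sigma,1,3\})$, and $Y\ge\tau$ on $[\tau,T]$. Hence $|\{Y<s\}\setminus A_1|\le(s-\kappa)_+$ for $s\le\tau$. It follows that $|\{Y<s\}\setminus A_1|\le|\{V<s\}\cap[\kappa,T]|$ for every $s$. Integrating in $s$ gives $\int_{[0,T]\setminus A_1}(s-Y)_+\le\int_\kappa^T(s-V)_+$. Adding the two bounds proves (b).
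\end{proof}

Fix $I,D\ge1$. Let $\mathcal Q$ be the set of real polynomials in $I$ variables of degree at most $D$ with all coefficients in $[-1,1]$. Let $\pi_1,\dots,\pi_I$ be the first $I$ primes. For $\nu\in\N^I$, we write $\pi^\nu=\prod_i\pi_i^{\nu_i}$, and similarly $\rho^\nu$.

\begin{proposition}[Evaluating a polynomial]\label{prop:system}
For every $Q\in\mathcal Q$ there is a dominance system with the following properties.
\begin{itemize}
\item[(a)] Its matrix does not depend on $Q$. Its parameters are affine functions, with rational coefficients, of the coefficients of $Q$.
\item[(b)] If it has a solution, then $Q\ge0$ on $\N^I$. Moreover, there are constants $\eta,\rho_1,\dots,\rho_I>0$ and an unknown $f_0$ such that every solution satisfies $\int_0^{1/\pi^\nu}f_0=\eta\rho^\nu Q(\nu)$ for all $\nu\in\N^I$.
\item[(c)] If $Q\ge0$ on $\N^I$, then it has a tame solution.
\end{itemize}
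\end{proposition}
\begin{proof}
\emph{The recursion.} Identify a polynomial of degree at most $D$ with its coefficient vector. The coordinates are indexed by $j$, and $j=0$ is the constant term. We use the maximum norm and its operator norm. Let $E_i$ be the integer matrix of the substitution $\nu_i\mapsto\nu_i+1$. These matrices commute. Put
\[
\rho_i=\frac{1}{\pi_i^{4}\|E_i\|},\qquad B_i=\rho_iE_i,\qquad \varepsilon=2^{-8},\qquad\eta=2^{-17}.
\]
For an integer $m\ge1$, let $z(m)=\eta B_1^{\nu_1}\cdots B_I^{\nu_I}Q$ if $m=\pi^\nu$, and let $z(m)=0$ if $m$ is not of this form. Then
\begin{equation}\label{eq:z}
z(\pi_im)=B_iz(m),\qquad\|z(m)\|\le\eta m^{-4},\qquad z_0(\pi^\nu)=\eta\rho^\nu Q(\nu).
\end{equation}

\emph{The system.} Besides the kinks, there are \emph{left} unknowns $f_j,\varphi$ and \emph{right} unknowns $g_j,\psi$. For $t\in[0,1]$, write
\[
F_j(t)=\int_0^tf_j,\quad\Phi(t)=\int_0^t\varphi,\quad G_j(t)=\int_{2-t}^{2+t}g_j,\quad\Psi(t)=\int_{2-t}^{2+t}\psi .
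\]
There are three groups of constraints. First, for every left unknown $f$ and every right unknown $g$, and for both signs, we impose
\begin{equation}\label{eq:mask}
M_0\pm f\succeq V,\qquad V+(V-1)_+\pm g\succeq V .
\end{equation}
Second, with $M_*=\frac16+\frac12V+\frac23(V-\frac12)_+$, we impose
\begin{equation}\label{eq:init}
M_*\pm f_j\succeq V\pm2z_j(1)(1-V),\qquad M_*\pm\varphi\succeq V .
\end{equation}
Third, consider the following inequalities, for all $i$ and $j$:
\begin{align}
\Psi(t)&\le2\Phi(t),\label{eq:1}\\
\Phi(t/\pi_i)&\le2\Psi(t),\label{eq:2}\\
\pm\big(F_j(t)-G_j(t)\big)&\le\Psi(t),\label{eq:3}\\
\pm\big(F_j(t/\pi_i)-(B_iG(t))_j\big)&\le\Psi(t),\label{eq:4}\\
-G_0(t)&\le\Psi(t).\label{eq:5}
\end{align}
Each has the form $\mathcal L(\sigma t)+\mathcal R(t)\ge0$. Here $\sigma=1/\pi_i$ in \eqref{eq:2} and \eqref{eq:4}, and $\sigma=1$ otherwise. The function $\mathcal L$ is a rational combination of the $F_j$ and $\Phi$, and $\mathcal R$ is one of the $G_j$ and $\Psi$. For each inequality we impose $M_\sigma+h\succeq V$, where $h$ is the corresponding combination of left and right unknowns.

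The polynomial $Q$ enters only through the right sides of~\eqref{eq:init}. This proves (a).

\emph{Proof of (b).} Take any solution. Test~\eqref{eq:mask} on $[2-t,2+t]$ and on $[0,t]$, respectively. This shows that left unknowns have integral zero over $[2-t,2+t]$ and right unknowns have integral zero over $[0,t]$, for all $t\in[0,1]$. Consequently $\int_{A_t}h=\mathcal L(\sigma t)+\mathcal R(t)$ in the third group. By Lemma~\ref{lem:lin}(a), the inequalities \eqref{eq:1}--\eqref{eq:5} hold on $[0,1]$. Since $\int_0^1M_*=\frac12$, Lemma~\ref{lem:ssd} with $A=[0,1]$, applied to~\eqref{eq:init}, gives $F(1)=z(1)$ and $\Phi(1)=0$.

Suppose that $\Phi(1/m)\le0$ and $F(1/m)=z(m)$, as is the case for $m=1$. Then $\Psi(1/m)\le0$ by~\eqref{eq:1}, so $G(1/m)=z(m)$ by~\eqref{eq:3}. Next, \eqref{eq:2} and \eqref{eq:4} give $\Phi(1/(\pi_im))\le0$ and $F(1/(\pi_im))=z(\pi_im)$. Also, \eqref{eq:5} gives $z_0(m)\ge0$. By induction, $F_0(1/m)=z_0(m)\ge0$ for all $m=\pi^\nu$. Now (b) follows from~\eqref{eq:z}.

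\emph{Proof of (c).} Let $P=\{0\}\cup\{1/m:m\ge1\}$ and $\delta(t)=\operatorname{dist}(t,P)$. Since $P/\pi_i\subseteq P$, we have $\delta(t/\pi_i)\le\delta(t)/\pi_i$. Put $\Phi(0)=0$ and $F(0)=0$. On each interval $[l,r]=[\frac1{m+1},\frac1m]$, with $y=(t-l)/(r-l)$, define
\begin{align*}
\Phi(t)&=\varepsilon(r-l)^2y^2(1-y)^2,\\
F(t)&=z(m+1)+\big(z(m)-z(m+1)\big)(3y^2-2y^3).
\end{align*}
Inside these intervals, $|\Phi''|\le2\varepsilon$ and
\[
\|F''\|\le6\cdot2\eta m^{-4}\cdot m^2(m+1)^2\le48\eta\le\varepsilon/8 .
\]
Hence $\Phi$ and $F$ are continuously differentiable on $[0,1]$. Their derivatives vanish on $P$ and have Lipschitz constants $2\varepsilon$ and $\varepsilon/8$. Furthermore,
\[
\tfrac14\varepsilon\delta^2\le\Phi\le\varepsilon\delta^2,\qquad F_0\ge0 .
\]
The last inequality holds because $Q\ge0$ on $\N^I$ makes every $z_0(m)$ nonnegative.

Take $k_b=(V-b)_+$. Take $f=F'$ and $\varphi=\Phi'$ on $[0,1]$, and take $g(u)=\frac12F'(|u-2|)$ and $\psi(u)=\frac12\Phi'(|u-2|)$ on $[1,3]$. Extend these four functions by zero. They are $2\varepsilon$-Lipschitz and vanish at $0$, so the tuple is tame. Also $G=F$ and $\Psi=\Phi$. We check the three groups of constraints.

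In~\eqref{eq:mask}, the first constraint holds by Lemma~\ref{lem:lin}(b), since $f$ vanishes on $A_1$ when $\sigma=0$. The second holds because $|g|\le(V-1)_+$.

In~\eqref{eq:init}, both sides are nondecreasing. Let $h=f_j-2z_j(1)(1-V)$, or $h=\varphi$. By Lemma~\ref{lem:ssd}, we need $\int_0^t(M_*-V\pm h)\ge0$ for all $t$. The function $h$ is $\frac1{24}$-Lipschitz, $h(1)=0$ and $\int_0^1h=0$. So for $t\le1$,
\[
\Big|\int_0^th\Big|\le\frac1{24}\min\Big\{t,\frac{(1-t)^2}{2}\Big\}\le\int_0^t(M_*-V).
\]
Indeed, the last integral equals $t/6-t^2/4\ge t/24$ for $t\le\frac12$, and it equals $(1-t)^2/12$ for $\frac12\le t\le1$. Beyond $1$, we have $M_*-V=(V-1)/6\ge|h|$ pointwise.

For the third group, we claim that
\begin{equation}\label{eq:margin}
\mathcal L(\sigma t)+\mathcal R(t)\ge\tfrac18\varepsilon\delta(t)^2 .
\end{equation}
For \eqref{eq:1}, \eqref{eq:3} and \eqref{eq:5}, the left side is at least $\Phi(t)$. For~\eqref{eq:2}, it is at least $\Phi(t)$ as well, because $\Phi(t/\pi_i)\le\frac14\varepsilon\delta(t)^2\le\Phi(t)$. For~\eqref{eq:4}, the function $F(t/\pi_i)-B_iF(t)$ vanishes on $P$ by~\eqref{eq:z}. Its derivative vanishes on $P$ too and is $\frac14\varepsilon$-Lipschitz. Its norm is therefore at most $\frac18\varepsilon\delta(t)^2$, which proves~\eqref{eq:margin}.

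Finally, $\mathcal L'$ and $\mathcal R'$ are $4\varepsilon$-Lipschitz and vanish on $P$. So $h$ is $\frac12$-Lipschitz and vanishes where Lemma~\ref{lem:lin}(b) requires. Moreover,
\[
h(\sigma t)^2+h(2-t)^2+h(2+t)^2\le(16+4+4)\varepsilon^2\delta(t)^2\le\tfrac18\varepsilon\delta(t)^2 .
\]
With~\eqref{eq:margin}, that lemma gives $M_\sigma+h\succeq V$.
\end{proof}

It remains to realize the linear forms of a system as payoffs of coalitions. To obtain exactness, we split each constraint into many equal parts. We also arrange that the payoffs of these parts and of $N$ determine the payoff of almost no other coalition. The latter step adapts the known fact that a Boolean affine function on a slice of the cube depends on at most one coordinate (see \cite{FI}).

\begin{lemma}[From systems to games]\label{lem:game}
For every matrix $(\beta,\gamma)$ there is an $n$ such that, for all parameters $(\lambda,w)$, there is an $n$-player $\alpha$-game $v$ with an exact lower bound game and the following properties.
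\begin{itemize}
\item[(a)] The numbers $a_S,w_S$ are piecewise linear functions of $(\lambda,w)$ with rational data.
\item[(b)] Every $x\in\DC(v)$ yields a solution of the system, whose unknowns are fixed linear combinations of the functions $\E[x_i\mid x(N)]$.
\item[(c)] If the system has a tame solution, then $\DC(v)\ne\emptyset$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Preparation.} Add an unknown $\zeta$ and the constraints $V\pm\zeta\succeq V$. Lemma~\ref{lem:ssd} with $A=[0,t]$ forces $\zeta=0$. We may therefore add a large integer multiple of $\zeta$ to every other form $Y_j$ without changing the solutions. All forms are then positive at the point where $V=2$, $\zeta=1$ and the other unknowns are $0$. Multiply the constraints by positive integers to make the matrix integral. We again write $f=(f_1,\dots,f_m)$ for all unknowns and $Y_1,\dots,Y_J$ for all forms.

A large multiple of the positive point gives an integer point $(R,f^0)$ with $R\ge1$ such that
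\[
n_j(e):=Y_j(R,f^0+e)\ge2\qquad\text{for all $j$ and all }e\in\{-1,0,1\}^m .
\]
Choose an integer $K$ with $K\ge n_j(e)+2$ and $K\ge2R(|\beta_j|+\sum_k|\gamma_{jk}|)$ for all $j$ and $e$.

\emph{The players.} A player is a tuple $(e,X_1,\dots,X_J)$, where the \emph{label} $e$ lies in $\{-1,0,1\}^m$ and $X_j\subseteq\{1,\dots,K\}$ has size $n_j(e)$. Let $S_{jl}$ be the set of players with $l\in X_j$. Since $2\le n_j(e)\le K-2$, any two of the sets $S_{jl}$ realize all four membership patterns. So these sets, their complements, $\emptyset$ and $N$ are all distinct. Let $\mathcal E\subseteq\R^N$ be the span of the indicator vectors of $N$ and of the $S_{jl}$.

We claim that $\mathcal E$ contains the indicators of no other coalitions. Suppose that
\[
\chi=c_0+\sum_{j,l}c_{jl}\mathbf 1[l\in X_j]
\]
takes only the values $0$ and $1$. Call $\{(j,l),(j,l')\}$ an \emph{unequal pair} if $c_{jl}\ne c_{jl'}$.

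If there is no unequal pair, then $\chi$ is an affine function of the label. It is constant, because three values in $\{0,1\}$ in arithmetic progression are equal.

There cannot be two disjoint unequal pairs. Otherwise, some player contains the element with the smaller coefficient of each pair, and not the other element. Swapping within one pair and then within the other would give three different values of $\chi$.

In the remaining case, all unequal pairs have the same $j$. As $K\ge4$, all coefficients of that block but one are equal. So $\chi$ is a nonzero multiple of some $\mathbf 1[l\in X_j]$ plus a function of the label. Both values of this indicator occur for every label. Hence $\chi$ is the indicator of $S_{jl}$ or of its complement, which proves the claim.

\emph{A linear payoff rule.} The points $(R,f^0+e)$ span $\R^{m+1}$. Fix rational linear forms $\xi_e(V,f)$ with $\sum_e\xi_e(V,f)\,(R,f^0+e)=(V,f)$. Dividing $\xi_e$ equally among the players with label $e$ defines a payoff $x^*(V,f)$ with
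\begin{equation}\label{eq:rule}
x^*(N)=\frac VR,\qquad x^*(S_{jl})=\sum_e\xi_e\frac{n_j(e)}{K}=\frac{Y_j(V,f)}{K}.
\end{equation}
Fix an integer $C$ such that $|x^*(S)|\le CV$ for all $S$ whenever $|f_k|\le V$ for all $k$.

\emph{The game.} Let $\mathcal Y\subset\R^N$ consist of the following vectors.
\begin{itemize}
\item The zero vector.
\item For each $(j,l)$, a vector with entry $\lambda_j/K$ at a player in $S_{jl}$, entry $-\lambda_j/K$ at a player obtained from that one by replacing $l$ in $X_j$ with an element outside $X_j$, and zeros elsewhere.
\item For each $S$ whose indicator is not in $\mathcal E$, a rational vector $y\perp\mathcal E$ with $y(S)=-(C+1)\tau$.
\end{itemize}
Every $y\in\mathcal Y$ has $y(N)=0$, so $a(S)=\min_{y\in\mathcal Y}y(S)$ is an exact game. We have $a\le0$. Since all $\lambda_j\le0$, we also have $a(S_{jl})=\lambda_j/K$. Define
\[
v(N)=\frac VR,\qquad v(S_{jl})=\frac{\lambda_j+w_jV}{K},\qquad v(S)=a(S)+\frac{V}{2R}\quad\text{otherwise}.
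\]
This is an $\alpha$-game with lower bound game $a$, and (a) holds.

For (b), replace $x$ by $\E[x\mid x(N)]$, which is again in $\DC(v)$. It is a function of $x(N)$, so we may realize it on $[0,T]$ with $x(N)=V/R$. Put $f=\sum_{i\in N}x_i(f^0+e_i)$, where $e_i$ is the label of player $i$. Then
\[
Y_j(V,f)=\sum_{i\in N}x_in_j(e_i)=\sum_{l=1}^Kx(S_{jl})\succeq\lambda_j+w_jV
\]
by Lemma~\ref{lem:ssd}.

For (c), let $f$ be a tame solution and take $x^*(V,f)$. The conditions for $N$ and for the $S_{jl}$ follow from~\eqref{eq:rule}. By the choice of $K$,
\[
x^*(N\setminus S_{jl})=\frac VR-\frac{Y_j}{K}\ge\frac{V}{2R}\ge v(N\setminus S_{jl}).
\]
By the claim, the indicator of every other nonempty $S$ lies outside $\mathcal E$. For such $S$, we have $x^*(S)\ge-C\tau\ge v(S)$.
\end{proof}

\begin{thm}[Encoding polynomials in the SSD-core]\label{thm:encode}
Let $\alpha\in(0,1]$ be rational and let $I,D\ge1$. There is an $n$ and, for every $Q\in\mathcal Q$, an $n$-player $\alpha$-game $v_Q$ with a nonnegative exact lower bound game such that
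\[
\DC(v_Q)\ne\emptyset\iff Q(\nu)\ge0\ \text{ for all }\nu\in\N^I .
\]
The numbers $a_S,w_S$ of $v_Q$ are piecewise linear functions, with rational data, of the coefficients of $Q$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:game} to the system of Proposition~\ref{prop:system}. The numbers $a_S$ are bounded as $Q$ ranges over $\mathcal Q$. Adding a fixed large integer times $|S|$ to each $v(S)$ makes them nonnegative. This translates the SSD-core and preserves exactness.
\end{proof}

\begin{thm}[SSD-core under uniform distribution]\label{thm:uniform}
There is an $n$ for which no algorithm decides whether $\DC(v)\neq\emptyset$, given rationals $0\le a_S<b_S$ describing an $n$-player game with $v(S)\sim U[a_S,b_S]$. This remains true for games whose lower bound game is exact and whose mean game is balanced.
\end{thm}
\begin{proof}
Let $Q_e$ be $\mathcal P(e,\cdot)^2-1$, divided by a positive integer so that its coefficients lie in $[-1,1]$. The number of variables and the bound on the degree do not depend on $e$. We have $Q_e\ge0$ on $\N^I$ if and only if $\mathcal P(e,\cdot)$ has no zero in $\N^I$.

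Given $e$, compute the game $v_{Q_e}$ of Theorem~\ref{thm:encode} with $\alpha=1$. Test its mean game for balancedness by linear programming. If the test fails, the SSD-core is empty. Otherwise, the game lies in the restricted class. An algorithm for that class would thus decide whether $\mathcal P(e,\cdot)$ has a zero.
\end{proof}

If ``exact'' is replaced by ``convex'' in this statement, the answer is always yes, by Theorem~5 of \cite{RC}.

\subsection{Consequences for criteria and for types of payoffs}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. We use two standard facts (\cite{BCR}). Semialgebraic sets are closed under projection. A semialgebraic function on $(0,1)$ either vanishes near $0$ or is asymptotic there to $Cu^r$, with $C\neq0$ and $r$ rational.

\begin{corollary}\label{cor:types}
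Let $\alpha\in(0,1]$ be rational.
\begin{itemize}
\item[(a)] For some $n$, the set of vectors $(a_S,w_S)_S$ of $n$-player $\alpha$-games with a nonempty SSD-core is not semialgebraic.
\item[(b)] There is an $\alpha$-game with rational data and an exact lower bound game whose SSD-core is nonempty but contains no payoff $x$ that is a semialgebraic function of $x(N)$. In particular, it contains none with finitely many linear pieces.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), take $I=1$, $D=2$ and $Q_s(\nu)=(\nu-s)(\nu-s-1)/(s+1)^2$ for real $s\ge0$. Then $Q_s\in\mathcal Q$, and $Q_s\ge0$ on $\N$ exactly when $s\in\N$. The map $s\mapsto v_{Q_s}$ is semialgebraic, but $\N$ is not.

For (b), take $I=D=1$ and $Q(\nu)=1+\nu$, so that $\DC(v_Q)\ne\emptyset$. By Lemma~\ref{lem:game}(b), a semialgebraic payoff would give a solution with $f_0$ semialgebraic. By Proposition~\ref{prop:system}(b),
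\[
\int_0^{2^{-\nu}}f_0=\eta\rho_1^\nu(1+\nu).
\]
So $f_0$ does not vanish near $0$, and $f_0(u)\sim Cu^r$ with $r>-1$ by integrability. Then $(1+\nu)(2^{r+1}\rho_1)^\nu$ would have a finite nonzero limit, which is impossible.
\end{proof}

Part (a) excludes, for that $n$, every criterion built from finitely many deterministic games with values semialgebraic in the data, using their cores, shifts and intersections of these cores, and quantifiers over real vectors.

These results conflict with one statement of \cite{RC}, which is given there without proof. Their Proposition~8 says that, for uniform values, balancedness of $a$ and $\mu$ guarantees a stable payoff $x_i=d_i+r_i(v(N)-\mu(N))$ when the $r_i$ may be negative. However, the lower endpoint of $x(S)$ is $d(S)-|r(S)|(\mu(N)-a_N)$, and the absolute value matters.

\begin{example}
Take the lower bound game of their Example~1, in which $a_{12}=a_{23}=a_N=3$ and $a_S=0$ otherwise. Let $\mu_1=\mu_3=5$, $\mu_2=\mu_{13}=1$, $\mu_{12}=\mu_{23}=4$ and $\mu_N=11$. Then $\core(a)=\{(0,3,0)\}$ and $\core(\mu)=\{(5,1,5)\}$. An affine payoff in the SSD-core would give player~$2$ the amount $3$ at the lowest outcome of $v(N)$ and $1$ on average. It would therefore give $-1<a_2$ at the highest outcome, so no such payoff exists.
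\end{example}

With the absolute value in place, the existence of a stable affine payoff is still a linear programming problem. Undecidability concerns the unrestricted SSD-core only.

\section{Multiple risk-averse newsvendors}

In the model of \cite{RC}, newspapers are bought at price $c$ and sold at price $p$, where $0<c<p$. A coalition $S$ faces a demand $Y_S$ and orders the quantity $q_S^*$ that maximizes its expected profit. Its value is
\[
v(S)=p\min\{Y_S,q_S^*\}-cq_S^* .
\]
Let $Y_S$ be uniform on $[l_S,l_S+\Delta_S]$ with $l_S\ge0$ and $\Delta_S>0$, and put $\alpha=(p-c)/p$. Then $q_S^*=l_S+\alpha\Delta_S$, and $v(S)$ is distributed as
\begin{equation}\label{eq:news}
(p-c)l_S-c\alpha\Delta_S+\frac{p\Delta_S}{T}V .
\end{equation}
For rational prices, this is an $\alpha$-game with $\alpha<1$.

\subsection{Cooperation under uniform demands}\label{sec:cut}

Our proof of Lemma~\ref{lem:kink} for $\alpha=1$ used that $T-V$ is distributed as $V$. This fails when $V$ has an atom. The atom offers something else in return: it lets a dominance constraint bound the positive part of a function. The comparison below is an instance of the single-crossing criterion of \cite{KN}.

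\begin{lemma}[Bounding positive parts]\label{lem:cut}
Let $\alpha<1$ and $0<b\le3$. Put $m_b=\int(V-b)_+$ and $\theta_b=2m_b/\tau^2$. Write $Z\lhd b$ for the constraint $-Z\succeq\theta_b(V-\tau)$. Let $Z^*$ be an integrable function with $Z^*_+=(V-b)_+$. Then:
\begin{itemize}
\item[(a)] $Z^*\lhd b$.
\item[(b)] If $Z^*+h\lhd b$ and $(b,T]\subseteq A\subseteq\{Z^*\ge0\}$, then $\int_Ah\le0$.
\end{itemize}
\end{lemma}
\begin{proof}
The nonnegative functions $(V-b)_+$ and $\theta_b(\tau-V)$ both have integral $m_b$. For $r\ge0$, let
\[
d(r)=|\{(V-b)_+>r\}|-|\{\theta_b(\tau-V)>r\}| .
\]
On $[0,\tau-b)$, we have $d(r)=T-b-r-(\tau-r/\theta_b)_+$. This function is concave, and $d(0)=T-\tau-b\ge0$. For $r\ge\tau-b$, we have $d(r)\le0$. So $d$ is first nonnegative and then nonpositive. As $\int_0^\infty d=0$, we get $\int_r^\infty d\le0$ for all $r\ge0$. This says that
\[
\int\big((V-b)_+-r\big)_+\le\int\big(\theta_b(\tau-V)-r\big)_+ .
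\]
For $r<0$, the two sides are equal. Hence $(V-b)_+\lhd b$, and (a) follows because $Z^*\le(V-b)_+$.

For (b), the definition of SSD at $s=0$ gives $\int_A(Z^*+h)\le\int(Z^*+h)_+\le m_b=\int_AZ^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kink} for $\alpha<1$]
For every $b\in\mathcal B$, impose
\begin{equation}\label{eq:cutA}
V+k_b\succeq V,\qquad k_b\lhd b,\qquad2(V-b)-k_b\lhd b .
\end{equation}
For every $b\in\mathcal B$ with $b<3$, impose also
\begin{equation}\label{eq:cutB}
k_b+b-3\lhd3,\qquad V-b-k_b+k_3\lhd3 .
\end{equation}
Substitute $k_b=(V-b)_+$ for all $b$. The first constraint holds pointwise. The other left sides have positive part $(V-b)_+$ in~\eqref{eq:cutA} and $(V-3)_+$ in~\eqref{eq:cutB}, so those constraints hold by Lemma~\ref{lem:cut}(a). After the substitution, the second left side in~\eqref{eq:cutA} vanishes on $[0,b]$, and the second left side in~\eqref{eq:cutB} vanishes on $[b,3]$.

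Now take any solution and let $g_b=k_b-(V-b)_+$. By Lemma~\ref{lem:cut}(b), the last two constraints in~\eqref{eq:cutA} give
\[
\int_b^Tg_b+\int_Eg_b\le0\quad\text{for all measurable }E\subseteq[0,b],\qquad\int_b^Tg_b\ge0 .
\]
So $\int_b^Tg_b=0$, and $g_b\le0$ almost everywhere on $[0,b]$. Testing the first constraint on $[0,b]$ gives $\int_0^bg_b\ge0$. Hence $g_b=0$ almost everywhere on $[0,b]$. This settles $b=3$.

Let $b<3$. The first constraint in~\eqref{eq:cutB} gives $\int_3^Tg_b\le0$, and so $\int_b^3g_b\ge0$. For measurable $E\subseteq[b,3]$ and $A=E\cup(3,T]$, the second gives $\int_Ag_b\ge\int_Ag_3=0$. Since $\int_b^Tg_b=0$, this means $\int_{[b,3]\setminus E}g_b\le0$. As $E$ is arbitrary, $g_b\le0$ almost everywhere on $[b,3]$. Together with $\int_b^3g_b\ge0$, this forces $g_b=0$ almost everywhere on $[b,3]$.
\end{proof}

\begin{thm}[SSD-core of newsvendors]\label{thm:news}
Fix rational prices $0<c<p$. There is an $n$ for which no algorithm decides whether the SSD-core of an $n$-player stochastic multiple newsvendors game is nonempty, given rationals $l_S\ge0$ and $\Delta_S>0$ with $Y_S\sim U[l_S,l_S+\Delta_S]$ for each coalition $S$.
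\end{thm}
\begin{proof}
Take $\alpha=(p-c)/p$. By~\eqref{eq:news}, every $\alpha$-game with nonnegative $a_S$ is a newsvendors game, with
\[
\Delta_S=\frac{Tw_S}{p},\qquad l_S=\frac{a_S+c\alpha\Delta_S}{p-c}\ge0 .
\]
Apply Theorem~\ref{thm:encode} to the polynomials $Q_e$ from the proof of Theorem~\ref{thm:uniform}.
\end{proof}

As in Theorem~11 of \cite{RC}, the demand of each coalition is a separate piece of data here. This freedom is necessary. When demands add up, the covariance allocation familiar from risk-neutral inventory games (see \cite{Hartman}) is stable.

\begin{proposition}[Additive demands]\label{prop:additive}
Suppose that $Y_S=\sum_{i\in S}Y_i$ and that every $Y_S$, for nonempty $S$, is uniformly distributed on a nondegenerate interval. Then the SSD-core of the newsvendors game is nonempty.
\end{proposition}
\begin{proof}
Let $U$ be uniform on $[-\frac12,\frac12]$. Put $q=\alpha-\frac12$ and $W=p\min\{U,q\}-cq$. Then $v(S)$ is distributed as $(p-c)\E[Y_S]+\Delta_SW$.

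Pointwise, $W\le(p-c)U$ and $-W\ge-(p-c)U$. As $U$ is symmetric, $-W\succeq W$. By convexity of $y\mapsto(s-y)_+$, it follows that $\theta W\succeq W$ for all $\theta\in[-1,1]$.

Let $r_i=\operatorname{Cov}(Y_i,Y_N)/\operatorname{Var}(Y_N)$. Then $r(N)=1$, and the Cauchy--Schwarz inequality gives $|r(S)|\le\Delta_S/\Delta_N$. Hence $x_i=(p-c)\E[Y_i]+r_i\Delta_NW$ lies in $\DC(v)$.
\end{proof}

\section{Conclusion}

For uniform values and a balanced mean game, convexity of the lower bound game guarantees a nonempty SSD-core. We showed that under exactness the question becomes undecidable once arbitrary payoffs are allowed. It is also undecidable for newsvendors with separately specified uniform demands, whatever the rational prices. Restricting the type of payoffs is therefore more than a convenience. It makes stability testable, and by Corollary~\ref{cor:types} it can also lose every stable payoff.

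The results have limits. Our number of players is enormous, and we do not know the smallest number for which undecidability holds. The theorems concern exact stability, and \ref{app:lp} shows that emptiness always has a finite certificate. The construction relies on the uniform part of the distribution. It leaves open the normal and gamma distributions, as well as uniform games with a convex mean game.

\begin{thebibliography}{99}

\bibitem[Bochnak et~al.(1998)]{BCR}
Bochnak, J., Coste, M., Roy, M.-F., 1998. Real Algebraic Geometry. Springer.

\bibitem[Charnes and Granot(1973)]{CG}
Charnes, A., Granot, D., 1973. Prior solutions: extensions of convex nucleus solutions to chance-constrained games. In: Proceedings of the Computer Science and Statistics Seventh Symposium, Iowa State University.

\bibitem[Davis(1973)]{Davis}
Davis, M., 1973. Hilbert's tenth problem is unsolvable. American Mathematical Monthly 80, 233--269.

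\bibitem[Dentcheva and Ruszczy\'nski(2003)]{DR}
Dentcheva, D., Ruszczy\'nski, A., 2003. Optimization with stochastic dominance constraints. SIAM Journal on Optimization 14, 548--566.

\bibitem[Fern\'andez et~al.(2002)]{Fern}
Fern\'andez, F.R., Puerto, J., Zafra, M.J., 2002. Cores of stochastic cooperative games with stochastic orders. International Game Theory Review 4, 265--280.

\bibitem[Filmus and Ihringer(2019)]{FI}
Filmus, Y., Ihringer, F., 2019. Boolean degree 1 functions on some classical association schemes. Journal of Combinatorial Theory, Series A 162, 241--270.

\bibitem[Grabisch and Lorenzini(2026)]{GL}
Grabisch, M., Lorenzini, S., 2026. Cooperative games with uncertainty: a survey. arXiv:2603.00211.

\bibitem[Hartman et~al.(2000)]{Hartman}
Hartman, B.C., Dror, M., Shaked, M., 2000. Cores of inventory centralization games. Games and Economic Behavior 31, 26--49.

\bibitem[Hatami and Norin(2011)]{HN}
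Hatami, H., Norin, S., 2011. Undecidability of linear inequalities in graph homomorphism densities. Journal of the American Mathematical Society 24, 547--565.

\bibitem[Karlin and Novikoff(1963)]{KN}
Karlin, S., Novikoff, A., 1963. Generalized convex inequalities. Pacific Journal of Mathematics 13, 1251--1279.

\bibitem[M\"uller et~al.(2002)]{MSS}
M\"uller, A., Scarsini, M., Shaked, M., 2002. The newsvendor game has a nonempty core. Games and Economic Behavior 38, 118--126.

\bibitem[Ogryczak and Ruszczy\'nski(2002)]{OR}
Ogryczak, W., Ruszczy\'nski, A., 2002. Dual stochastic dominance and related mean-risk models. SIAM Journal on Optimization 13, 60--78.

\bibitem[Ryz\'ak and \v{C}ern\'y(2024)]{RC}
Ryz\'ak, D., \v{C}ern\'y, M., 2024. Stochastic cooperative games of risk averse players and application to multiple newsvendors problem. arXiv:2410.19002.

\bibitem[Schmeidler(1972)]{Schm}
Schmeidler, D., 1972. Cores of exact games, I. Journal of Mathematical Analysis and Applications 40, 214--225.

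\bibitem[Suijs et~al.(1999)]{Suijs}
Suijs, J., Borm, P., De~Waegenaere, A., Tijs, S., 1999. Cooperative games with stochastic payoffs. European Journal of Operational Research 113, 193--205.

\bibitem[Uhan(2015)]{Uhan}
Uhan, N.A., 2015. Stochastic linear programming games with concave preferences. European Journal of Operational Research 243, 637--646.

\end{thebibliography}

\appendix

\section{Certifying emptiness}\label{app:lp}

Our reductions show that emptiness of the SSD-core is at least as hard as the halting problem. We show here that it is no harder.

\begin{proposition}
There is an algorithm that, given an $\alpha$-game with rational data, halts if and only if the SSD-core is empty.
\end{proposition}
\begin{proof}
Realize each $v(S)$ as $a_S+w_SV$ on $[0,T]$, and divide $[0,T]$ into $K$ equal cells. Let $\mathrm{LP}_K$ ask for a payoff $x^K$ that is constant on cells and satisfies two conditions. First, $x^K(N)$ is the cell average of $v(N)$. Second, $\int_Ax^K(S)\ge\int_0^{|A|}v(S)$ for all $S$ and all unions $A$ of cells. This is a finite rational linear program.

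If $\DC(v)\ne\emptyset$, realize an element on $[0,T]$ with $x(N)=v(N)$, as in the proof of Lemma~\ref{lem:game}. Its cell averages solve every $\mathrm{LP}_K$.

Conversely, suppose that every $\mathrm{LP}_K$ has a solution $x^K$. The function $t\mapsto\min_{|A|=t}\int_Ax^K(S)$ is linear between multiples of $T/K$, and $t\mapsto\int_0^tv(S)$ is convex. So the second condition holds for all measurable $A$. In particular $x_i^K\ge a_{\{i\}}$, and since $x^K(N)$ is bounded, the sequence $(x^K)$ is uniformly bounded. Any weak limit point $x$ in $L^2$ satisfies the same inequalities, and $x(N)=v(N)$. By Lemma~\ref{lem:ssd}, $x\in\DC(v)$.

The algorithm therefore solves $\mathrm{LP}_1,\mathrm{LP}_2,\dots$ and halts at the first infeasible program.
\end{proof}

\end{document}
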